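# Stochastic Implicit Gradients without Lipschitz Hessians: Convergence and Near-Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation lets differentiable architecture search compute hypergradients without storing the inner optimization path. The convergence theorem of iDARTS (Zhang et al., 2021) assumes a smooth inner solution map but, unlike the standard analyses, no Lipschitz inner Hessian. However, it uses exact inner solutions and two restrictive noise conditions, and it gives no rate. We remove these limitations by sampling the Hessians of the Neumann series along a short random chord between two inexact inner solutions. The true hypergradient at the last iterate then tends to zero almost surely and in every moment. With $J$ training minibatches, a strongly convex inner problem and total dimension $\bar d$, the method finds an $\epsilon$-stationary point in
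$$O\big(\epsilon^{-4}+J\epsilon^{-2}\log(\bar d/\epsilon)\big)$$
expected oracle calls. We also prove that every randomized algorithm needs $\Omega(\epsilon^{-4}+J\epsilon^{-2})$ calls, in dimension polynomial in $J/\epsilon$. This determines the complexity in $J$ and $\epsilon$ up to one logarithm.

## 1. Introduction

Differentiable architecture search (Liu et al., 2019) is a bi-level problem. The inner level trains the weights of a supernet, and the outer level adjusts the architecture. Zhang et al. (2021) proposed iDARTS, which estimates the outer gradient through the implicit function theorem and a truncated stochastic Neumann series. Their main theorem states that the expected norm of this estimate tends to zero.

Much sharper guarantees are now available when the inner Hessian is Lipschitz. Stochastic implicit gradients reach an $\epsilon$-stationary point with about $\epsilon^{-4}$ samples (Chen et al., 2021; Arbel and Mairal, 2022; Dagréou et al., 2022). For finite sums, variance reduction makes the $\epsilon^{-2}$ term grow only as the square root of the number of summands (Dagréou et al., 2024; Chu et al., 2024; Zhou and Niu, 2026). Recent lower bounds address the condition number and first-order oracles (Chen et al., 2026; Pan and Yang, 2026). These upper bounds use Hessian regularity to turn a small inner error into a small hypergradient error, so they do not cover the class of iDARTS.

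Less is known without that regularity. Grazzi et al. (2024) assume piecewise Lipschitz derivatives. The penalty methods of Lu and Mei (2024) certify approximate KKT conditions, rather than a small hypergradient. Zeroth-order methods need little beyond regularity of the solution map, but their cost is polynomial in the dimension (Cui et al., 2021; Maheshwari et al., 2023). To our knowledge, no rate with logarithmic dependence on the dimension was known for the class of iDARTS.

Our contributions are as follows.

- We give a hypergradient estimator that tolerates inexact inner solutions without any modulus of continuity for the Hessian (Theorem 1).
- We prove last-iterate convergence of the true hypergradient without the two noise conditions of iDARTS, together with a finite complexity bound (Theorem 2).
- We prove a nearly matching lower bound for all randomized algorithms (Theorem 3). The term $\epsilon^{-4}$ is necessary even without sampling noise, and the square-root gain of variance reduction is impossible in this class.

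## 2. Preliminaries: Bi-level Optimization and iDARTS

Let $\alpha\in\mathbb R^d$ be the architecture, $w\in\mathbb R^p$ the weights, and $\bar d=d+p$. We consider
$$\min_\alpha\ \Phi(\alpha)=\mathcal L_2(w^*(\alpha),\alpha),\qquad w^*(\alpha)=\arg\min_w\mathcal L_1(w,\alpha),$$
where $\mathcal L_1=\frac1J\sum_j\mathcal L_1^j$ and $\mathcal L_2=\frac1R\sum_i\mathcal L_2^i$ are averages over minibatches. Write
$$H^j=\nabla^2_{ww}\mathcal L_1^j,\qquad B^j=\partial_\alpha\nabla_w\mathcal L_1^j\in\mathbb R^{p\times d}.$$
Let $H$ and $B$ be their averages, and let $P$ be the Jacobian of $w^*$. At $w=w^*(\alpha)$ we have $B+HP=0$, and hence
$$\nabla\Phi=\nabla_\alpha\mathcal L_2+P^\top\nabla_w\mathcal L_2=\nabla_\alpha\mathcal L_2-B^\top H^{-1}\nabla_w\mathcal L_2.\tag{1}$$
An *oracle call* returns $\nabla\mathcal L_2^i$, $\nabla_w\mathcal L_1^j$, or $(H^jv,B^{j\top}v)$ for one minibatch at one point.

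iDARTS replaces $H^{-1}$ in (1) by $\gamma\sum_{k=0}^K(I-\gamma H^j)^k$ and samples the other factors. Its Theorem 2 uses outer step sizes with $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. The proof works at the exact $w^*(\alpha_m)$ and requires two further conditions:

- **(N)** The variance of the sampled hypergradient is at most a constant times $\|\nabla\Phi\|^2$.
- **(S)** The losses $\mathcal L_1^j$ differ only by linear functions.

Table 1 compares the guarantees.

| Method | Lipschitz Hessian needed | Calls for an $\epsilon$-stationary point |
|---|---|---|
| iDARTS, with exact $w^*$, (N) and (S) | no | no rate |
| Stochastic implicit gradients | yes | $\tilde O(\epsilon^{-4})$ |
| Variance reduction | yes | $\tilde O(J+R+\sqrt{J+R}\,\epsilon^{-2})$ |
| Finite differences of $\Phi$ | no | $\tilde O(d(J+R)\epsilon^{-2})$ |
| **Theorem 2** | no | $O(\epsilon^{-4}+J\epsilon^{-2}\log(\bar d/\epsilon))$ |
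| **Theorem 3** (lower bound) | no | $\Omega(\epsilon^{-4}+J\epsilon^{-2})$ |

*Table 1. Regularity constants are held fixed.*

## 3. Hypergradient: From a Point to a Chord

**Implicit gradients at one point.** The usual estimators evaluate (1), or a truncation of it, at an approximate inner solution. This meets two obstacles.

**Proposition 1.** *There are problems with $d=p=J=R=1$, satisfying Assumptions 1 and 2 below with absolute constants, that have the following properties.*

*(a) For any given $K$ and $\gamma\in(0,1)$, there is a problem on which the iDARTS estimate at the exact inner solution vanishes identically, although $\Phi'(0)\ne0$.*

*(b) For any given $\delta\in(0,1]$, there is a problem with $\Phi'(0)=1$ on which the last expression in (1) vanishes at $(w,0)$ whenever $|w-w^*(0)|>2\delta$.*

By (a), a vanishing truncated estimate does not imply stationarity, so $K$ must grow. By (b), no inner tolerance chosen from the problem constants makes the one-point formula reliable.

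**Implicit gradients along a chord.** Fix a small vector $u$. The map $\alpha\mapsto\nabla_w\mathcal L_1(w^*(\alpha)+u,\alpha)$ has size $O(\|u\|)$, and its Jacobian is $B+HP$. This Jacobian can be large at individual points. We show that its average along a random segment is small, as a whole matrix. The identity $B+HP=0$ therefore holds approximately for *averaged* Hessians. Since $w^*$ is smooth, two inner solves suffice to follow it along the segment.

Sampling derivatives on a segment is familiar in nonsmooth optimization (Zhang et al., 2020; Cutkosky et al., 2023). There it controls the derivative in the direction of the segment, whereas we need all directions.

## 4. Stochastic Approximations along a Chord

**Assumption 1.** For the outer loss:

1. $\mathcal L_2$ is $M$-Lipschitz and $\nabla\mathcal L_2$ is $\ell$-Lipschitz, jointly in $(w,\alpha)$.
2. $\Phi(\alpha_0)-\inf\Phi\le\Delta$.
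3. $\mathbb E_i\|\nabla\mathcal L_2^i-\nabla\mathcal L_2\|^2\le\sigma^2$.

**Assumption 2.** For the inner loss, there is $\rho\in(0,\infty]$ such that, wherever $\|w-w^*(\alpha)\|<\rho$:

1. Each $\mathcal L_1^j$ is twice differentiable, and $H\succeq\mu I$ with $\mu>0$.
2. $\mathbb E_j\|H^jv\|^2\le L^2\|v\|^2$ and $\mathbb E_j\|B^{j\top}v\|^2\le C^2\|v\|^2$ for all $v$.
3. $\|P\|\le L_w$, and $P$ is $\Lambda$-Lipschitz.

These are the regularity assumptions of iDARTS, whose outer Lipschitz conditions we read jointly in $(w,\alpha)$, together with moment bounds on the minibatches. Under (S), Assumption 2.2 follows from their bounds on $\mathcal L_1$. Assumption 1.3 can be dropped by using the full validation gradient, at $R$ calls per outer step.

By (1), $\|\nabla\Phi\|\le M(1+L_w)$, and $\nabla\Phi$ is Lipschitz with constant $L_\Phi=\ell(1+L_w^2)+M\Lambda$. Put
$$\Gamma=C+LL_w,\qquad r_0=\min\{1,\ \rho/((3+\Lambda)\bar d)\},$$
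and fix $0<\gamma\le\mu/L^2$. In the upper bounds, $O(\cdot)$ hides dependence on $M,\ell,\Delta,\sigma,\mu,L,C,L_w,\Lambda,\gamma$ and the initial inner error. It hides no dependence on $d,p,J,R$ or $\epsilon$.

### 4.1 Hypergradient Based on Chord Averages

Given $\alpha$ and $0<r\le r_0$, draw independently
$$x\sim\mathrm{Unif}(\alpha+[-dr,dr]^d),\qquad z\sim\mathrm{Unif}([-r,r]^d).\tag{2}$$
The first lemma uses the Fourier argument behind velocity averaging (Golse et al., 1988).

**Lemma 1.** *Let $\psi:\mathbb R^d\to\mathbb R^p$ be differentiable, with $\|\psi\|\le\delta$ and $\|D\psi\|\le\Gamma$. Then*
$$\mathbb E\Big\|\int_0^1D\psi(x+tz)\,dt\Big\|_F^2\le24\,d\,\frac\delta r\Big(\Gamma+\frac\delta r\Big).$$

Use any inner solver to obtain $\hat w_0,\hat w_1$ with
$$\|\hat w_0-w^*(x)\|\le r^2,\qquad\|\hat w_1-w^*(x+z)\|\le r^2.\tag{3}$$
A *chord sample* is $(H^j,B^j)$ evaluated at
$$\big((1-t)\hat w_0+t\hat w_1+u,\ x+tz\big),\tag{4}$$
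where $j$, $t\in[0,1]$ and $u\in[-r^{3/2},r^{3/2}]^p$ are fresh, independent and uniform. Let $\bar H,\bar B$ be its conditional means given $\mathcal C=(x,z,\hat w_0,\hat w_1)$.

**Lemma 2.** *We have $\bar H\succeq\mu I$ and $\mathbb E\|\bar B+\bar HP(\alpha)\|^2=O(\bar d^{\,3}\sqrt r)$.*

The dimension enters this bound polynomially, but a linearly convergent inner solver pays only $\log(1/r)$ for (3).

### 4.2 Stochastic Approximation of the Chord Hypergradient

Fix integers $K\ge0$ and $b\ge1$. Let $(c_w,c_\alpha)$ be the average of $b$ independent samples of $\nabla\mathcal L_2^i(\hat w_0,x)$. With independent chord samples $(H_k,B_k)$, set
$$v_0=0,\qquad v_{k+1}=(I-\gamma H_k)v_k+\gamma c_w,\qquad \hat G=c_\alpha-\frac1b\sum_{k=K}^{K+b-1}B_k^\top v_k.\tag{5}$$
This is the stochastic Neumann recursion (Ghadimi and Wang, 2018; Lorraine et al., 2020) with iterate averaging (Polyak and Juditsky, 1992). It uses $O(K+b)$ calls and stores a constant number of vectors.

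**Theorem 1.** *Under Assumptions 1 and 2, $\hat G=\nabla\Phi(\alpha)+e+\zeta$, where $e$ is determined by $\mathcal C$, $\mathbb E[\zeta\mid\mathcal C]=0$, and*
$$\mathbb E\|e\|^2\le C_\star\big(\bar d^{\,3}\sqrt r+(1-\gamma\mu)^{2K}\big),\qquad \mathbb E[\|\zeta\|^2\mid\mathcal C]\le S^2/b.$$
*Here $1\le C_\star=O(1)$ and, with $V=2(M+\sigma)/\mu$,*
$$S=\sigma+CV+\frac C\mu\Big(\frac{2V}\gamma+LV+\sigma\Big).$$

### 4.3 Architecture Search with Chord Hypergradients

> **Algorithm 1.** For $m=0,1,\dots$:
> 1. Draw $x,z$ by (2), with center $\alpha_m$ and radius $r_m$.
> 2. Solve the two inner problems to accuracy (3).
> 3. Compute $\hat G_m$ by (5), with parameters $K_m,b_m$.
> 4. Set $\alpha_{m+1}=\alpha_m-\eta_m\hat G_m$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Take $r_m=r_0(m+1)^{-4}$ and $K_m=\lceil\log(m+1)/(\gamma\mu)\rceil$. Suppose that*
$$0<\eta_m\le1/L_\Phi,\qquad\sum_m\eta_m=\infty,\qquad\sum_m\eta_m^2/b_m<\infty.$$
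*Then $\nabla\Phi(\alpha_m)\to0$ almost surely, and $\mathbb E\|\nabla\Phi(\alpha_m)\|^s\to0$ for every $s>0$. If $b_m\to\infty$, then also $\mathbb E\|\hat G_m\|^2\to0$.*

*(b) For $\epsilon\in(0,1]$, take the constant parameters*
$$\eta=\frac1{L_\Phi},\quad b=\Big\lceil\frac{4S^2}{\epsilon^2}\Big\rceil,\quad K=\Big\lceil\frac{\log(8C_\star/\epsilon^2)}{2\gamma\mu}\Big\rceil,\quad r=\min\Big\{r_0,\Big(\frac{\epsilon^2}{8C_\star\bar d^{\,3}}\Big)^2\Big\}.$$
*A uniformly chosen iterate $\hat\alpha$ among the first $\lceil4L_\Phi\Delta/\epsilon^2\rceil$ satisfies $\mathbb E\|\nabla\Phi(\hat\alpha)\|^2\le\epsilon^2$. If $\rho=\infty$ and step 2 uses warm-started gradient descent, the expected number of calls, including the inner solves, is*
$$O\big(\epsilon^{-4}+J\epsilon^{-2}\log(\bar d/\epsilon)\big).$$

With $b_m=1$, part (a) has the step-size conditions of iDARTS. It needs neither (N), nor (S), nor exact inner solutions, and its conclusion concerns the true hypergradient.

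## 5. A Matching Lower Bound

For the lower bound we strengthen the oracle. The algorithm knows $\mathcal L_2$ completely, and a call at $(w,\alpha,j)$ returns the value, full gradient and full Hessian of $\mathcal L_1^j$.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $J\ge1$ and $\epsilon\le\epsilon_0$, there is a family of problems with $p=R=1$ and $d\le(J/\epsilon)^{O(1)}$ such that:*

1. *Every member satisfies Assumptions 1 and 2 with absolute constants, $\alpha_0=0$, $\sigma=0$ and $\rho=\infty$. Moreover, $|w^*|\le2$, and every $\mathcal L_1^j$ is $C^\infty$ and strongly convex in $w$.*
2. *Any randomized algorithm that achieves $\mathbb E\|\nabla\Phi(\hat\alpha)\|\le\epsilon$ on every member makes at least $c(\epsilon^{-4}+J\epsilon^{-2})$ expected calls on some member.*

The solution map in the proof is a smooth chain with $\Theta(\epsilon^{-2})$ links. Away from its graph, the inner loss shows only approximations of the chain whose derivatives hide the next link. In one construction, getting close to the graph requires about $J$ calls per link. In the other, each link has $\Theta(\epsilon^{-2})$ hidden directions, and a call reveals at most two.

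Randomly embedded chains come from Carmon et al. (2020). Masking the current link follows Arjevani et al. (2023), and chains of blocks appear in Zhou (2026). Kornowski (2026) showed that exact gradients are no more useful than stochastic ones for Goldstein stationarity of nonsmooth functions. The case $J=1$ of Theorem 3 shows a similar effect for ordinary stationarity of a smooth $\Phi$.

## 6. Conclusion

A smooth solution map is enough for efficient implicit differentiation with inexact inner solutions, provided the Hessians are sampled along a random chord. The resulting method converges in the last iterate, and its complexity in $J$ and $\epsilon$ is optimal up to a logarithm in polynomial dimension.

We have not optimized the dependence on the condition number, and we make no empirical claims. The bounds count oracle calls in exact arithmetic. As in iDARTS, the class places no bound on $\nabla^2_{\alpha\alpha}\mathcal L_1$, and our hard instances use this freedom.

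## References

- Arbel, Mairal (2022). Amortized implicit differentiation for stochastic bilevel optimization. ICLR.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. Math. Program.
- Bertsekas, Tsitsiklis (2000). Gradient convergence in gradient methods with errors. SIAM J. Optim.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
- Chen, Ji, Zhang (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Chen, Sun, Yin (2021). Closing the gap: tighter analysis of alternating stochastic gradient methods for bilevel problems. NeurIPS.
- Chu, Xu, Yao, Zhang (2024). SPABA: a single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. ICML.
- Cui, Shanbhag, Yousefian (2021). Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. arXiv:2104.08406.
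- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
- Dagréou, Ablin, Vaiter, Moreau (2022). A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS.
- Dagréou, Moreau, Vaiter, Ablin (2024). A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. AISTATS.
- Ghadimi, Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Golse, Lions, Perthame, Sentis (1988). Regularity of the moments of the solution of a transport equation. J. Funct. Anal.
- Grazzi, Pontil, Salzo (2024). Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687.
- Kornowski (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Liu, Simonyan, Yang (2019). DARTS: differentiable architecture search. ICLR.
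- Lorraine, Vicol, Duvenaud (2020). Optimizing millions of hyperparameters by implicit differentiation. AISTATS.
- Lu, Mei (2024). First-order penalty methods for bilevel optimization. SIAM J. Optim.
- Maheshwari, Cheng, Sastry, Ratliff, Mazumdar (2023). Follower agnostic methods for Stackelberg games. arXiv:2302.01421.
- Pan, Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Polyak, Juditsky (1992). Acceleration of stochastic approximation by averaging. SIAM J. Control Optim.
- Zhang, Lin, Jegelka, Sra, Jadbabaie (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. ICML.
- Zhang, Su, Pan, Chang, Abbasnejad, Haffari (2021). iDARTS: differentiable architecture search with stochastic implicit gradients. ICML.
- Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
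- Zhou, Niu (2026). Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.

## A. Proofs of the Upper Bounds

**Proof of Lemma 1.** Let $\kappa:\mathbb R^d\to[0,1]$ be a $(1/r)$-Lipschitz cutoff. Take it equal to one on the cube of half-width $(d+1)r$ around $\alpha$, and zero outside the cube of half-width $(d+2)r$. Put $f=\kappa\psi$ and $\mathcal V=(2dr)^d$. The support of $f$ has volume at most $(1+2/d)^d\mathcal V\le \mathrm e^2\mathcal V$. Using the Frobenius norm for $Df$,
$$\|f\|_{L^2}\|Df\|_{L^2}\le \mathrm e^2\mathcal V\,\delta\sqrt d\,(\Gamma+\delta/r).\tag{6}$$

Let $a(s)=\int_0^1\mathrm e^{its}dt$, so that $\int_{\mathbb R}|a|^2=2\pi$. For $\xi\ne0$, the density of $\langle\xi,z\rangle$ is at most $1/(2r\|\xi\|_\infty)$. Hence
$$\mathbb E_z|a(\langle\xi,z\rangle)|^2\le\frac{\pi\sqrt d}{r\|\xi\|}.$$
Every sampled segment lies where $\kappa=1$. By Plancherel's theorem and Cauchy–Schwarz, the expectation in the lemma is at most
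$$\frac1{\mathcal V}\int\mathbb E_z|a(\langle\xi,z\rangle)|^2\|\xi\|^2\|\hat f(\xi)\|^2d\xi\le\frac{\pi\sqrt d}{r\mathcal V}\int\|\xi\|\,\|\hat f(\xi)\|^2d\xi\le\frac{\pi\sqrt d}{r\mathcal V}\|f\|_{L^2}\|Df\|_{L^2}.$$
Apply (6) and $\pi \mathrm e^2<24$. $\square$

**Proof of Lemma 2.** Put $\varepsilon_t=(1-t)\hat w_0+t\hat w_1-w^*(x+tz)$. By (3) and the smoothness of $w^*$, we have $\|\varepsilon_t\|\le(1+\Lambda d)r^2$. Thus $\|\varepsilon_t\|+\|u\|\le(2+\Lambda)\bar d r<\rho$, and Assumption 2 applies at every point used below. In particular, $\bar H\succeq\mu I$, and $\Xi=B+HP(\alpha)$ has norm at most $\Gamma$ at these points.

The matrix to be bounded is
$$\bar B+\bar HP(\alpha)=\mathbb E_{t,u}\,\Xi\big(w^*(x+tz)+\varepsilon_t+u,\ x+tz\big).$$
We simplify it in two steps.

First, the densities of $u$ and $u+\varepsilon_t$ are at $L^1$ distance at most $\|\varepsilon_t\|_1/r^{3/2}$. Deleting $\varepsilon_t$ therefore changes the matrix by at most $\Gamma\sqrt p\,(1+\Lambda d)\sqrt r$.

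Second, replacing $P(\alpha)$ by $P(x+tz)$ changes it by at most $2L\Lambda d^{3/2}r$.

What remains is $\mathbb E_u\int_0^1D\psi_u(x+tz)\,dt$, where $\psi_u(y)=\nabla_w\mathcal L_1(w^*(y)+u,y)$. We have $\|\psi_u\|\le L\sqrt p\,r^{3/2}$ and $\|D\psi_u\|\le\Gamma$. By Jensen's inequality and Lemma 1, the remaining matrix has mean square norm at most
$$24\,dL\sqrt{pr}\,(\Gamma+L\sqrt{pr}).$$
This quantity and the squares of the two changes are all $O(\bar d^{\,3}\sqrt r)$. $\square$

**Proof of Theorem 1.** Put $(\bar c_w,\bar c_\alpha)=\nabla\mathcal L_2(\hat w_0,x)$ and $\bar G=\bar c_\alpha-\bar B^\top\bar H^{-1}\bar c_w$. Then
$$\bar G-\nabla\Phi(\alpha)=\big[\bar c_\alpha+P(\alpha)^\top\bar c_w-\nabla\Phi(\alpha)\big]-\big(\bar B+\bar HP(\alpha)\big)^\top\bar H^{-1}\bar c_w.$$
The bracket is $O(d^{3/2}r)$ by (1)–(3), and $\|\bar H^{-1}\bar c_w\|\le M/\mu$. Lemma 2 gives $\mathbb E\|\bar G-\nabla\Phi(\alpha)\|^2=O(\bar d^{\,3}\sqrt r)$.

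Given $\mathcal C$, the sample $(H_k,B_k)$ is independent of $v_k$. Therefore
$$\mathbb E[v_k\mid\mathcal C]=\big(I-(I-\gamma\bar H)^k\big)\bar H^{-1}\bar c_w,\qquad\big\|\mathbb E[\hat G\mid\mathcal C]-\bar G\big\|\le\frac{CM}\mu(1-\gamma\mu)^K.$$
This proves the bound on $e=\mathbb E[\hat G\mid\mathcal C]-\nabla\Phi(\alpha)$.

For the variance, condition on $\mathcal C$ and let $|\cdot|_2$ denote the root mean square norm. For fixed $v$,
$$\mathbb E\|(I-\gamma H_k)v\|^2\le(1-2\gamma\mu+\gamma^2L^2)\|v\|^2\le(1-\gamma\mu)\|v\|^2.$$
Hence $|v_{k+1}|_2\le(1-\gamma\mu/2)|v_k|_2+\gamma(M+\sigma)$, which gives $|v_k|_2\le V$.

Let $\bar v$ be the average of $v_K,\dots,v_{K+b-1}$. Summing (5) over these indices gives
$$\bar H\bar v-\bar c_w=\frac{v_K-v_{K+b}}{\gamma b}-\frac1b\sum_k(H_k-\bar H)v_k+(c_w-\bar c_w).$$
The summands are martingale differences, so $|\bar H\bar v-\bar c_w|_2\le(2V/\gamma+LV+\sigma)/\sqrt b$. Finally,
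$$\hat G-\bar G=(c_\alpha-\bar c_\alpha)-\frac1b\sum_k(B_k-\bar B)^\top v_k-\bar B^\top\bar H^{-1}(\bar H\bar v-\bar c_w).$$
The middle sum also consists of martingale differences, so $|\hat G-\bar G|_2\le S/\sqrt b$. The variance of $\hat G$ is at most its mean square distance from $\bar G$. $\square$

**Proof of Theorem 2.** Write $\hat G_m=h_m+\zeta_m$ with $h_m=\nabla\Phi(\alpha_m)+e_m$. Condition on the past and the $m$-th chord. Smoothness and $\eta_mL_\Phi\le1$ give
$$\begin{aligned}\mathbb E\Phi(\alpha_{m+1})&\le\Phi(\alpha_m)-\eta_m\langle\nabla\Phi(\alpha_m),h_m\rangle+\frac{\eta_m}2\|h_m\|^2+\frac{L_\Phi S^2\eta_m^2}{2b_m}\\&=\Phi(\alpha_m)-\frac{\eta_m}2\|\nabla\Phi(\alpha_m)\|^2+\frac{\eta_m}2\|e_m\|^2+\frac{L_\Phi S^2\eta_m^2}{2b_m}.\end{aligned}$$
Taking full expectations and summing,
$$\sum_{m<N}\eta_m\mathbb E\|\nabla\Phi(\alpha_m)\|^2\le2\Delta+\sum_{m<N}\eta_m\mathbb E\|e_m\|^2+L_\Phi S^2\sum_{m<N}\frac{\eta_m^2}{b_m}.\tag{7}$$

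*(a)* We argue in the manner of Bertsekas and Tsitsiklis (2000). Theorem 1 gives $\mathbb E\|e_m\|^2\le C_\star(\bar d^{\,3}+1)(m+1)^{-2}$, so (7) is bounded in $N$. Thus $\sum\eta_m\|\nabla\Phi(\alpha_m)\|^2$ and $\sum\eta_m\|h_m\|^2$ are almost surely finite. The martingale $\sum\eta_m\zeta_m$ is bounded in $L^2$, so it converges almost surely.

Let $m'>m$ be the first index with $\sum_{k=m}^{m'-1}\eta_k\ge1/L_\Phi$. This sum is at most $2/L_\Phi$. By Cauchy–Schwarz,
$$\max_{m\le k<m'}\|\alpha_k-\alpha_m\|\le\Big(\frac2{L_\Phi}\sum_{l\ge m}\eta_l\|h_l\|^2\Big)^{1/2}+\sup_{k\ge m}\Big\|\sum_{l=m}^k\eta_l\zeta_l\Big\|\to0.$$
Also,
$$\min_{m\le k<m'}\|\nabla\Phi(\alpha_k)\|^2\le L_\Phi\sum_{l\ge m}\eta_l\|\nabla\Phi(\alpha_l)\|^2\to0.$$
Since $\nabla\Phi$ is Lipschitz, $\nabla\Phi(\alpha_m)\to0$ almost surely. Since it is bounded, all its moments tend to zero. The claim about $\hat G_m$ then follows from Theorem 1.

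*(b)* Here $\mathbb E\|e_m\|^2\le\epsilon^2/4$ and $S^2/b\le\epsilon^2/4$. Dividing (7) by $N\eta$ proves the accuracy bound. Step 3 costs $O(N(K+b))=O(\epsilon^{-4})$ calls in total.

In step 2, run gradient descent with step $1/L$ until $\|\nabla_w\mathcal L_1\|\le\mu r^2$, which implies (3). From initial distance $D$, this takes $O(1+\log(1+D/r^2))$ passes of $J$ calls. After the first solve, warm starts give
$$D\le r^2+L_w\big(\|\alpha_m-\alpha_{m-1}\|+3d^{3/2}r\big),$$
where $\alpha_{-1}=\alpha_0$. Thus $\mathbb ED=O(1)$. By Jensen's inequality, each of the $2N$ solves costs $O(J\log(\bar d/\epsilon))$ calls in expectation. $\square$

## B. Proofs of the Lower Bounds

All constants in this appendix are absolute. Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. Put
$$Q(s,t)=\chi(s)\,(t^2/2-st).$$
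Choose $c_0\in(0,1/4]$ such that $|Q_{ss}|\le1/2$ whenever $|t|\le c_0$.

### B.1 Hiding a solution map

**Lemma 3.** *Let $F_0,\dots,F_{\nu+1}$ be smooth real functions on a Euclidean space. Suppose that $0<\delta_{k+1}\le\delta_k/8$ and $|F_{k+1}-F_k|\le c_0\delta_k$. For $w\in\mathbb R$, define*
$$g_k=\tfrac12(w-F_k)^2,\qquad g=g_0+\sum_{k=0}^\nu\chi\Big(\frac{w-F_k}{\delta_k}\Big)(g_{k+1}-g_k).\tag{8}$$
*At a given point, let $k\le\nu$ be the least index with $|w-F_k|\ge\delta_k$. Near that point,*
$$g=g_k+\delta_k^2\,Q\Big(\frac{w-F_k}{\delta_k},\frac{F_{k+1}-F_k}{\delta_k}\Big).\tag{9}$$
*If there is no such index, then $g=g_{\nu+1}$ nearby. Moreover,*
$$\tfrac12\le\partial_w^2g\le\tfrac32,\qquad\arg\min_wg=F_{\nu+1},$$
*and the gradient of $\partial_wg$ in the other variables is $O(\max_k\|\nabla F_k\|)$.*

*Proof.* The cutoffs with index below $k$ equal one near the point. For $l>k$,
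$$|w-F_l|\ge\delta_k-\tfrac87c_0\delta_k>2\delta_l,$$
so those cutoffs vanish nearby. Telescoping gives (9), and likewise the case with no such index. Differentiating (9) gives the derivative bounds. At $w=F_{\nu+1}$ we have $|w-F_k|\le\frac87c_0\delta_k<\delta_k$ for all $k$. Hence $g=g_{\nu+1}$ nearby, and $\partial_wg=0$ there. $\square$

**Proof of Proposition 1.** For (a), put $\beta=1-(1-\gamma)^{K+1}$ and take
$$\mathcal L_1=\tfrac12(w-\alpha)^2,\qquad\mathcal L_2=\sin w-\beta\sin\alpha.$$
The estimate is $\beta(\cos w-\cos\alpha)$, which vanishes at $w^*=\alpha$. But $\Phi'(0)=1-\beta>0$.

For (b), let $\mathcal L_1=g$ from Lemma 3, with $\nu=0$, $\delta_0=\delta$ and
$$F_1=\sin\alpha,\qquad F_0=\big(1-\chi(2\alpha/(c_0\delta))\big)\sin\alpha.$$
Both functions are $O(1)$-Lipschitz. Take $\mathcal L_2=\sin w$, so that $w^*(0)=0$ and $\Phi'(0)=1$. Near $(w,0)$ with $|w|>2\delta$, we have $\mathcal L_1=w^2/2$. Thus $B$ and $\nabla_\alpha\mathcal L_2$ both vanish there. $\square$

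### B.2 The chain

Let $T$ be a positive multiple of $8$, and let $n\in\{1,T\}$. Let $A$ have independent columns $a_{t,i}\sim N(0,I_d/d)$ for $t\le T$ and $i\le n$. Define
$$y_{t,i}=\sqrt{nT}\,\langle a_{t,i},\alpha\rangle,\qquad q_0=0,\qquad q_t=\frac1n\sum_i(1-y_{t,i})^2,\qquad\Theta_t=\prod_{l=t}^T\big(1-\chi(3q_l)\big).$$
Our losses are formulas in $(w,\alpha,y)$. The matrix $A$ enters only through the substitution $y=y(\alpha)$. The phrase "near a query" refers to a neighborhood in $(w,\alpha,y)$.

For smooth *masks* $\pi_t:\mathbb R^n\to\mathbb R$, put
$$F^\pi=-\frac{\chi(\|\alpha\|/\lambda)}T\sum_{t=1}^T\chi(12q_{t-1})\exp\big(-q_t-\Theta_t\pi_t(y_t)\big).$$
Write $F$ for the case $\pi=0$. The following property is immediate from the cutoffs.

> **(L)** On the set where $q_l>2/3$ for all $l\ge t$, the terms with index above $t$ vanish. On this set, $F^\pi$ depends on $y_t,\dots,y_T$ and $\pi_t,\dots,\pi_T$ only through $q_t+\pi_t(y_t)$.

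Let $W$ be the Huber function with $W(0)=0$ and $\nabla W=\frac1{30}\min\{1,\lambda/\|\alpha\|\}\,\alpha$. In both constructions,
$$\mathcal L_2(w,\alpha)=w\,\chi(w/2)+W(\alpha).$$
If $|w^*|\le2$, then $\Phi=w^*+W$, and Assumption 1 holds with $\Delta=4$.

**Lemma 4.** *There are constants $\lambda\ge1$ and $\iota\in(0,1]$ such that, whenever $\|A^\top A-I\|\le\iota/\sqrt T$:*

*(i) $|F|\le1$, and the gradient and Hessian of $F$ in $\alpha$ are $O(1)$.*

*(ii) $\|\nabla(F+W)\|\ge1/(120\sqrt T)$ if $q_T>1/12$ or $\|\alpha\|\ge\lambda$.*

*(iii) If $|\pi_t|\le h\le1$ and $\|\nabla\pi_t\|=O(1)$, then $F^\pi$ is $O(1)$-Lipschitz in $\alpha$. Also $|F^\pi-F|\le2h$ for all $(\alpha,y)$.*

*Proof.* Put $X=y/\sqrt n=\sqrt TA^\top\alpha$, and let $\mathbf e=n^{-1/2}(1,\dots,1)$. Then $q_t=\|X_t-\mathbf e\|^2$ and $F=\chi(\|\alpha\|/\lambda)U(X)/T$, where
$$U=-\sum_t\chi(12q_{t-1})\mathrm e^{-q_t}.$$
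Each summand involves at most two consecutive blocks and has gradient and Hessian $O(1)$. Thus $|U|\le T$, $\|\nabla U\|=O(\sqrt T)$ and $\|\nabla^2U\|=O(1)$. Since $\|A\|\le2$, this proves (i), uniformly in $\lambda\ge1$.

For (ii), choose $\lambda$ so that $\lambda/30$ exceeds the gradient bound in (i) by at least one. This settles the case $\|\alpha\|\ge\lambda$. Otherwise,
$$\sqrt TA^\top\nabla(F+W)=\nabla U+X/30+(A^\top A-I)\nabla U.$$
For small $\iota$, the last term has norm at most $1/60$.

Let $t$ be the first index with $q_t>1/12$. Then $\chi(12q_{t-1})=1$, and monotonicity of $\chi$ gives $\partial U/\partial q_t\ge \mathrm e^{-q_t}$. The component of $\nabla U+X/30$ along the unit vector $(X_t-\mathbf e)/\sqrt{q_t}$ in block $t$ is therefore at least
$$2\sqrt{q_t}\,\mathrm e^{-q_t}+(\sqrt{q_t}-1)/30\ge1/30.$$
Indeed, the first term exceeds $1/15$ on $[1/12,4]$, and the second is at least $1/30$ on $[4,\infty)$. This proves (ii).

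For (iii), the $t$-th term of $F^\pi-F$ is
$$T^{-1}\chi(\|\alpha\|/\lambda)\,\chi(12q_{t-1})\,\mathrm e^{-q_t}\big(1-\mathrm e^{-\Theta_t\pi_t}\big).$$
It is at most $2h$ in absolute value. It is supported where $q_{t-1}\le1/6$ and $q_l\ge1/3$ for all $l\ge t$, and these closed sets are disjoint for different $t$. The gradients of $\Theta_t$ and $\pi_t$ in $X$ are $O(\sqrt T)$, and $X$ is $2\sqrt T$-Lipschitz in $\alpha$. The factor $T^{-1}$ makes the gradient in $\alpha$ of order one. $\square$

Since $\mathbb E\|A^\top A-I\|_F^2\le2(nT)^2/d$, the hypothesis of Lemma 4 holds with probability at least $0.99$ once $d$ exceeds a polynomial in $T$.

Below we consider an algorithm with at most $N-1$ calls. We pad it to exactly $N-1$ calls and treat its output as the $N$-th query.

### B.3 The bound $\Omega(JT)$

Let $J\ge2$, $n=1$ and $N=T(J-1)$. Draw independent $\theta_{t,j}\sim\mathrm{Unif}[0,\iota'/T]$, and put
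$$o_j=\frac{\chi(\|\alpha\|/(2\lambda))}T\sum_t\theta_{t,j}\,\chi(6q_{t-1}),\qquad\bar o=\frac1J\sum_jo_j.$$
As in Lemma 4(i), the value, gradient and Hessian of each $o_j$ are $O(\iota'/T)$. Choose $\iota'\le1$ so that $\|\nabla\bar o\|\le1/(240\sqrt T)$ under the hypothesis of that lemma. Set
$$\delta=\frac{\iota'}{400NJT^2},\qquad\omega=\frac{c_0\delta}{10},\qquad\pi_t(y)=\chi(y/\omega)\big(1-(1-y)^2\big).$$
Then $|\pi_t|\le5\omega$ and $|\pi_t'|=O(1)$. Also $q_t+\pi_t(y_t)=1$ when $|y_t|\le\omega$. Define
$$\mathcal L_1^j=\tfrac12(w-F^\pi-o_j)^2+\delta^2Q\Big(\frac{w-F^\pi-\bar o}\delta,\frac{F-F^\pi}\delta\Big).\tag{10}$$
Up to a function of $\alpha$, the average of these losses is (8) with $\nu=0$, $F_0=F^\pi+\bar o$ and $F_1=F+\bar o$. Thus $w^*=F+\bar o$. Under the hypothesis of Lemma 4, differentiating (10) gives $H^j\in[\frac12,\frac32]$ and $\|B^j\|=O(1)$. Hence Assumption 2 holds.

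**An ideal run.** Divide the queries into $T$ stages of length $J-1$. In the ideal run, a query in stage $t$ is answered using (10) with $y_t,\dots,y_T$ replaced by zero.

For minibatch $j$, this function involves only the columns $a_l$ and rows $\theta_{l,\cdot}$ with $l<t$, and the single entry $\theta_{t,j}$. This is clear for the first summand. The second summand vanishes unless $F\ne F^\pi$. Since $\pi_l(0)=0$, that requires $\Theta_l\ne0$ for some $l<t$. Then $q_{t-1}>1/3$, so $\bar o$ does not involve row $t$.

Call a stage-$t$ query of the ideal run *bad* if either of the following holds.

1. $\|\alpha\|\le4\lambda$, and $|y_l|\ge\omega$ for some $l\ge t$.
2. $\|\alpha\|\le2\lambda$, $q_{t-1}\le1/6$ and $|w-F^\pi-\bar o|\le2\delta$, evaluated with $y_t=\dots=y_T=0$.

The query is independent of the columns with index at least $t$. By Chebyshev's inequality, the first event has probability at most $16\lambda^2T^2/(d\omega^2)$. This is at most $1/(100N)$ once $d$ exceeds a polynomial in $JT$.

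For the second event, some entry $\theta_{t,j'}$ has not been used in an earlier answer, so it is still conditionally uniform. When $\|\alpha\|\le2\lambda$ and $q_{t-1}\le1/6$, its coefficient in $\bar o$ is $1/(JT)$. The event therefore has probability at most $4\delta JT^2/\iota'=1/(100N)$.

**Comparison with the true run.** We claim that the ideal and true losses agree near any query that is not bad. If $\|\alpha\|>4\lambda$, both equal $w^2/2$. Otherwise $|y_l|<\omega$ for all $l\ge t$. Setting these coordinates to zero leaves every $o_j$ unchanged, and by (L) it leaves $F^\pi$ unchanged. It changes $F$ only through its $t$-th term, which vanishes nearby if $\|\alpha\|>2\lambda$ or $q_{t-1}>1/6$. In the remaining case, $|w-F^\pi-\bar o|>2\delta$, so the second summand of (10) vanishes nearby in both losses.

Thus, with probability at least $0.98$, the two runs coincide and the output has $q_T>1/12$ or $\|\alpha\|>4\lambda$. By Lemma 4, with probability at least $0.97$ the instance satisfies the assumptions and
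$$\|\nabla\Phi(\hat\alpha)\|\ge\frac1{240\sqrt T}.\tag{11}$$

### B.4 The bound $\Omega(T^2)$

Now let $n=T$ and $N=T^2/8$. All minibatches will have the same loss.

**A rounded mean.** For $\xi\in\mathbb R^n$, define
$$\mathcal M(\xi)=\max\Big\{s:\ \sum_i\lfloor\xi_i-s\rfloor\ge0\Big\}.$$
The maximum exists because the sum is nonincreasing and left-continuous in $s$. If $\bar\xi$ is the arithmetic mean, then $\bar\xi-1\le\mathcal M(\xi)\le\bar\xi$. By maximality, $\mathcal M(\xi)-\xi_i$ is an integer for some $i$. The function $\mathcal M$ is monotone and commutes with adding a constant to all coordinates, so it is $1$-Lipschitz for $\|\cdot\|_\infty$.

For $\tau>0$, to be chosen last, put
$$I(\xi)=\{i:\ \operatorname{dist}(\xi_i-\mathcal M(\xi),\mathbb Z)\le4\tau\}.$$
If $\|\xi'-\xi\|_\infty<2\tau$ and $|s-\mathcal M(\xi)|\le2\tau$, then $\lfloor\xi'_i-s\rfloor=\lfloor\xi_i-\mathcal M(\xi)\rfloor$ for $i\notin I(\xi)$. For such $\xi'$ we obtain
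$$\mathcal M(\xi')=\max\Big\{s:\ |s-\mathcal M(\xi)|\le2\tau,\ \ \sum_{i\in I(\xi)}\lfloor\xi_i'-s\rfloor+\sum_{i\notin I(\xi)}\lfloor\xi_i-\mathcal M(\xi)\rfloor\ge0\Big\}.\tag{12}$$
Let $\mathcal M_\tau$ be the convolution of $\mathcal M$ with a smooth symmetric probability density supported in $[-\tau,\tau]^n$. It lies in $[\bar\xi-1,\bar\xi]$ and has gradient norm at most one. Near $\xi$, it depends only on the coordinates in $I(\xi)$.

**The instance.** Put $\varphi(s)=(1-s)^2\chi(s)$. For $0\le k\le N$, let
$$\delta_k=\Big(\frac{c_0}{800N}\Big)^k,\qquad h_k=\frac{c_0\delta_k}8.$$
Draw independent *phases* $\theta^k_{t,i}\sim\mathrm{Unif}[0,1]$. For $1\le k\le N$, also draw independent *offsets* $\vartheta_k\sim\mathrm{Unif}[0,c_0\delta_{k-1}/2]$. Define
$$\xi^k_{t,i}=\frac{\varphi(y_{t,i})}{h_k}+\theta^k_{t,i},\qquad\pi_t^k(y_t)=h_k\mathcal M_\tau(\xi_t^k)-\frac1n\sum_i\varphi(y_{t,i}).$$
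Then $|\pi^k_t|\le h_k$ and $\|\nabla\pi_t^k\|=O(1)$, uniformly in $\tau$. Moreover,
$$q_t+\pi_t^k(y_t)=h_k\mathcal M_\tau(\xi^k_t)+\frac1n\sum_i(1-y_{t,i})^2\big(1-\chi(y_{t,i})\big).\tag{13}$$
Set
$$F_k=F^{\pi^k}+\sum_{l=1}^k\vartheta_l\quad(0\le k\le N),\qquad F_{N+1}=F+\sum_{l=1}^N\vartheta_l.$$
Lemma 4(iii) gives $|F_{k+1}-F_k|\le c_0\delta_k$. Let $\mathcal L_1=g$ as in (8), with $\nu=N$. Then $w^*$ is $F$ plus a constant in $[0,1]$. Under the hypothesis of Lemma 4, Assumption 2 holds with absolute constants.

**Step 1: queries do not reach the last level.** We claim that, with probability at least $0.99$, the $m$-th query satisfies
$$|w-F_m|>2\delta_m\tag{14}$$
for every $m\le N$.

If (14) holds, all cutoffs in (8) with index at least $m$ vanish near the query. Consider the run in which the $m$-th answer omits those terms. In that run, the $m$-th query is independent of $\vartheta_m$. It violates (14) with probability at most $8\delta_m/(c_0\delta_{m-1})=1/(100N)$. The two runs agree until the first violation, which proves the claim.

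By (9), near a query satisfying (14), $g$ is a function of $w$ and at most two of $F_0,\dots,F_N$. Call their indices the *levels* of the query.

**Step 2: untouched coordinates are small.** A query *touches* column $(t,i)$ unless the formula for $g$ is independent of $y_{t,i}$ near the query. We claim that, with probability at least $0.99$, every query with $\|\alpha\|\le2\lambda$ satisfies
$$|y_{t,i}|<1/20\quad\text{for every column not touched by an earlier query.}\tag{15}$$

Fix a column $a=a_{t,i}$ and condition on all other randomness. Consider the run in which each answer is computed with $y_{t,i}$ held constant at its value at that query. Its queries agree with the true ones up to and including the first query that touches this column.

In this run, the answers depend on $a$ only through the numbers $\langle a,\alpha_m\rangle$. Apply Gram–Schmidt to the queries, adding a new unit vector by a fixed rule whenever a query lies in the previous span. Each basis vector is determined by the preceding coordinates of $a$, so the $N$ coordinates are independent $N(0,1/d)$ variables. The projection of $a$ onto the span of the queries therefore has expected squared norm at most $N/d$.

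By Markov's inequality and a union bound over columns, (15) fails with probability at most $1600\lambda^2(nT)^2N/d$. This is at most $0.01$ once $d$ exceeds a polynomial in $T$.

**Step 3: without ties, progress is slow.** Divide the queries into $T$ stages of length $n/8$. A stage-$t$ query with $\|\alpha\|\le2\lambda$ *exposes* the pairs $(k,i)$ for which $k$ is one of its levels and $i\in I(\xi_t^k)$. It has a *tie* if
$$\operatorname{dist}(\xi^k_{t,i}-\xi^k_{t,i'},\mathbb Z)\le8\tau$$
for some $k$ and $i\ne i'$ such that $(k,i)$ was not exposed earlier in this stage. Call a query *regular* if it satisfies (14) and (15) and has no tie.

Suppose that all queries up to a given one are regular, and let $t$ be its stage. We prove the following by induction on the query.

- It exposes at most two new pairs.
- Either $\|\alpha\|>2\lambda$, or $q_l>2/3$ for all $l\ge t$.
- It touches no column of a later block, and its answer involves no phase of a later block.
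- In block $t$, it touches only columns $i$ for which some pair $(k,i)$ has been exposed by now.

If $\|\alpha\|>2\lambda$, all $F_k$ are constant nearby, and the claims are immediate. Suppose that $\|\alpha\|\le2\lambda$. Any two coordinates indexed by $I(\xi^k_t)$ differ by at most $8\tau$ modulo one. With no tie, a set $I(\xi_t^k)$ containing a newly exposed index is a singleton. This proves the first claim.

By induction, fewer than $n/4$ columns of block $t$ were touched earlier, and none of any later block. By (15),
$$q_l\ge\tfrac34\big(\tfrac{19}{20}\big)^2>\tfrac23\qquad(l\ge t).$$
This is the second claim, and (L) gives the third.

By (L), block $t$ enters the answer only through (13), at the levels of the query. The first term of (13) depends locally only on exposed indices. The second depends locally only on coordinates with $|y_{t,i}|\ge1$. By (15), these were touched earlier, so their indices were exposed. This proves the fourth claim.

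**Step 4: ties are unlikely.** Fix a query position in stage $t$. Condition on $A$, the algorithm's random seed, the offsets, and all phases outside block $t$. Suppose that all earlier queries are regular. By Step 3, the answers in earlier stages do not involve the phases of block $t$.

For each earlier query of stage $t$ with $\|\alpha\|\le2\lambda$, record its levels. For each level $k$, with $\xi=\xi_t^k$, also record:

- the set $I(\xi)$;
- an index $i\in I(\xi)$ for which $\mathcal M(\xi)-\xi_i$ is an integer, and that integer;
- the integer $\sum_{i\notin I(\xi)}\lfloor\xi_i-\mathcal M(\xi)\rfloor$.

Since $|\xi^k_{t,i}|\le9/h_N+1$, the number of possible records is at most a finite number $\mathcal N$. This number depends on $T$, but not on $\tau$ or the algorithm. By (L), (9), (12) and (13), the record and the exposed phases determine all earlier answers, one after another. They therefore determine the present query.

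Now fix any possible record. It specifies a fixed set of exposed phases, and it defines a candidate query as a function of those phases alone. If the phases are inconsistent with the record, define the candidate arbitrarily. An unexposed phase $\theta^k_{t,i}$ is uniform and independent of both this candidate and the other phases. For each triple $(k,i,i')$, the candidate thus has a tie with probability at most $16\tau$.

Take a union bound over query positions, records and triples. The probability that some query has a tie while all earlier queries are regular is at most $16\tau\mathcal NN(N+1)n^2$. Choose $\tau$ to make this at most $0.01$.

By Steps 1, 2 and 4, all queries are regular with probability at least $0.97$. Step 3 then shows that the output has $q_T>2/3$ or $\|\alpha\|>2\lambda$. By Lemma 4, with probability at least $0.96$ the instance satisfies the assumptions and (11) holds.

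### B.5 Proof of Theorem 3

Let $T$ be the largest multiple of $8$ not exceeding $(480\epsilon)^{-2}$. The right side of (11) is then at least $2\epsilon$. Choose $d$ polynomial in $JT$ and large enough for both constructions. The family consists of their instances that satisfy the hypothesis of Lemma 4.

Let $N=\max\{T(J-1),T^2/8\}$. Suppose that an algorithm achieves $\mathbb E\|\nabla\Phi(\hat\alpha)\|\le\epsilon$ with at most $(N-1)/4$ expected calls on every member. Stop it after $N-1$ calls, and output zero if it has not finished. By two applications of Markov's inequality, the stopped algorithm returns a point with $\|\nabla\Phi\|\ge2\epsilon$ with probability at most $\frac14+\frac12$ on every member.

Averaging over the random instance in B.3 or B.4, whichever has this value of $N$, gives a member on which that probability is at least $0.96$. This is a contradiction. Hence some member requires more than
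$$(N-1)/4=\Omega(\epsilon^{-4}+J\epsilon^{-2})$$
expected calls. $\square$
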